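# A Short Model-Theoretic Proof for ABox Module Extraction in $\mathcal{SHIQ}$, with a Corrected Counting Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ABox module for a set of individuals is a part of the ABox that, together with the TBox, entails the same atomic class assertions and property assertions about them as the whole ontology. Xu et al. (2013) proposed a syntactic procedure for extracting such modules from $\mathcal{SHIQ}$ ontologies, and argued for it through the tableau calculus. We instead glue a model of the module to a model of the ontology. If the negation normal form has no at-most restriction, as in $\mathcal{SHI}$, this proves their procedure correct as it stands. For full $\mathcal{SHIQ}$ the published claim is false, and two axioms and two assertions refute it. We correct the way the procedure counts and identifies neighbors. The corrected procedure runs in polynomial time and yields a module for every $\mathcal{SHIQ}$ ontology, including inconsistent ones under justifiable entailment. The proofs use only the semantics of the logic.

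*Keywords:* Ontology, ABox Module, $\mathcal{SHIQ}$, Model Construction

## 1. Introduction

A description logic ontology combines a TBox of general axioms with an ABox of data. The ABox is often very large, although a question about one individual may depend on little of it. It is therefore useful to find the relevant part without running a reasoner.

Xu et al. (2013) call such a part an *ABox module*. Their main result is that a syntactic procedure extracts a module from any $\mathcal{SHIQ}$ ontology (their Figure 2, Definition 5.1, and Propositions 4.3, 4.4, 5.1 and 5.2). The procedure follows a property assertion when a universal restriction could act along it, or when an individual has more asserted neighbors than an at-most restriction allows. Their argument treats property assertions, class assertions and equality separately. Each part relies on the tableau calculus of Horrocks et al. (2000), and the part on equality is a sketch.

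The result needs a correction. Suppose that everyone has at most one mother, and that every child has a mother who is a woman. If $b$ is a child with mother $a$, then $a$ is a woman. The procedure finds only one asserted mother, so it omits from the module of $a$ the assertion that $b$ is a child, and the entailment is lost.

This paper makes three contributions.

1. For ontologies without at-most restrictions in negation normal form, we prove the published procedure correct by a short direct construction (Proposition 4.2).
2. We show that the published procedure fails for $\mathcal{SHIQ}$, for three separate reasons (Section 5.1).
3. We correct its treatment of at-most restrictions and prove the module property for every $\mathcal{SHIQ}$ ontology (Proposition 5.1). The logic and the notion of module are those of Xu et al., and the numerical threshold is kept, with one added term.

Both positive results rest on a single induction on concepts (Proposition 4.1). No calculus, blocking, merging of nodes or completeness theorem is used.

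## 2. Preliminaries

### 2.1 Description Logic $\mathcal{SHIQ}$

We use the standard syntax and semantics, without the unique name assumption. An ontology is a finite pair $\mathcal K=(\mathcal T,\mathcal A)$. The TBox $\mathcal T$ contains concept inclusions, role inclusions and transitivity axioms. The ABox $\mathcal A$ contains assertions $C(a)$, $P(a,b)$ and $a\not\approx b$ over a finite nonempty set $\mathbf I$ of individuals.

On roles, $\sqsubseteq$ is the least preorder that contains the role inclusions and is preserved by inversion. A role is *transitive* if it or its inverse is declared so. Number restrictions use only *simple* roles, which have no transitive subrole.

We read $C\sqsubseteq D$ as $\top\sqsubseteq\neg C\sqcup D$ and push negations inwards. Every concept is then built from $\top$, $\bot$, concept names and negated concept names by $\sqcap$, $\sqcup$ and
$$\geq k\,Q.D\quad(k\geq1),\qquad \forall R.D,\qquad \leq n\,F.\neg D\quad(n\geq1).$$
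Here $D$ is again of this form and counts as the immediate subconcept. We write $\exists Q.D$ as $\geq 1\,Q.D$, even for non-simple $Q$, and $\leq0\,R.\neg D$ as $\forall R.D$. Let $\mathrm{sub}(\mathcal K)$ be the set of subconcepts of the concept inclusions and class assertions in this form.

**Definition 2.1 (Restricted Roles).** If $\geq k\,Q.D$, $\forall R.D$ or $\leq n\,F.\neg D$ belongs to $\mathrm{sub}(\mathcal K)$, we call $Q$ a *$\geq$-role*, $R$ a *$\forall$-role*, or $F$ a *$\leq$-role*, respectively. For a $\leq$-role $F$, the least such $n$ is denoted $n(F)$.

### 2.2 Other Definitions

A *graph* consists of nodes and role-labeled edges $P(x,y)$. We always identify $P(x,y)$ with $P^-(y,x)$. The property assertions of $\mathcal A$ form a graph on $\mathbf I$.

**Definition 2.2 (Role Path).** An *$R$-path* from $x_0$ to $x_m$ is a sequence of edges $P_1(x_0,x_1),\dots,P_m(x_{m-1},x_m)$, with $m\geq1$, for which there is a role $T\sqsubseteq R$ such that all $P_i\sqsubseteq T$, and $T$ is transitive or $m=1$.

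If all edges of an $R$-path hold in a model of $\mathcal T$, then $R$ holds there between its ends.

For $S\subseteq\mathbf I$, let $\mathcal M^{\mathcal P}_S$ consist of the assertions on role paths of $\mathcal A$ that start in $S$. This is the property-preserved module of Xu et al. It includes every property assertion that mentions a member of $S$. Let $\mathcal M^0_S$ consist of $\mathcal M^{\mathcal P}_S$ and the class assertions about members of $S$.

## 3. Definition of an ABox Module

The next two definitions are due to Xu et al. (2013). The symbol $\models$ keeps its classical meaning.

**Definition 3.1 (Justifiable Entailment).** A *fragment* of $\mathcal K$ is an ontology $(\mathcal T',\mathcal A')$ with $\mathcal T'\subseteq\mathcal T$ and $\mathcal A'\subseteq\mathcal A$. We say that $\mathcal K$ *justifiably entails* $\gamma$ if some consistent fragment entails $\gamma$.

For consistent $\mathcal K$ this is ordinary entailment.

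**Definition 3.2 (ABox Module).** An *$S$-fact* is an assertion $A(a)$ or $R(a,b)$, where $a\in S$, $b\in\mathbf I$, $A$ is a concept name and $R$ is a possibly inverse role. A set $\mathcal M\subseteq\mathcal A$ is a *module for $S$* if $(\mathcal T,\mathcal M)$ and $\mathcal K$ justifiably entail the same $S$-facts.

A module for $S$ is also a module for each subset of $S$, and so is every larger part of $\mathcal A$.

**Proposition 3.1.** *Either of the following makes $\mathcal M\subseteq\mathcal A$ a module for $S$.*

1. *$\mathcal K$ is consistent, and for every model $\mathcal I$ of $(\mathcal T,\mathcal M)$ there is a model $\mathcal U$ of $\mathcal K$ such that every $S$-fact true in $\mathcal U$ is true in $\mathcal I$.*
2. *Every consistent fragment of $\mathcal K$ has a module for $S$ that is contained in $\mathcal M$.*

*Proof.* Since $(\mathcal T,\mathcal M)$ is a fragment of $\mathcal K$, only one direction needs proof. In case 1, an $S$-fact entailed by $\mathcal K$ holds in $\mathcal U$, and hence in $\mathcal I$. In case 2, suppose that a consistent fragment $(\mathcal T',\mathcal A')$ entails an $S$-fact, and let $\mathcal M'\subseteq\mathcal M$ be its module. Then $(\mathcal T',\mathcal M')$ is a consistent fragment of $(\mathcal T,\mathcal M)$ that entails this fact. ∎

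## 4. ABox Modules in Ontologies without At-Most Restrictions

### 4.1 Strategy

This subsection applies to all of $\mathcal{SHIQ}$.

Let $\mathcal H$ be a model of $\mathcal T$, and let $h$ map the nodes of a nonempty graph into $\Delta^{\mathcal H}$. Call an edge $P(x,y)$ *true* if $(h(x),h(y))\in P^{\mathcal H}$. Define an interpretation $\mathcal U$ on the nodes by
$$A^{\mathcal U}=h^{-1}(A^{\mathcal H}),\qquad R^{\mathcal U}=\{(x,y)\mid\text{there is an $R$-path from $x$ to $y$}\}.$$
This respects inverses, because a reversed $R$-path is an $R^-$-path.

**Proposition 4.1.** *Suppose that every node $x$ satisfies the following conditions.*

- **(a)** *If $\geq k\,Q.D\in\mathrm{sub}(\mathcal K)$ holds at $h(x)$, then $x$ has $Q$-edges to $k$ distinct nodes with images in $D^{\mathcal H}$.*
- **(b)** *Every edge $P(x,y)$ with $P$ a subrole of a $\forall$-role is true.*
- **(c)** *For each $\leq$-role $F$, either $x$ has at most $n(F)$ $F$-neighbors in $\mathcal U$, or $h$ maps them injectively to $F$-neighbors of $h(x)$.*

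*Then $h(x)\in C^{\mathcal H}$ implies $x\in C^{\mathcal U}$ for all $C\in\mathrm{sub}(\mathcal K)$, and $\mathcal U\models\mathcal T$.*

*Proof.* We use induction on $C$. The Boolean cases are immediate, and (a) handles $\geq k\,Q.D$.

Suppose that $\forall R.D$ holds at $h(x)$. By (b), any $R$-path from $x$ to a node $y$ consists of true edges. So $h(y)$ is an $R$-neighbor of $h(x)$. Hence $h(y)\in D^{\mathcal H}$, and $y\in D^{\mathcal U}$.

Suppose that $\leq n\,F.\neg D$ holds at $h(x)$. By induction, nodes outside $D^{\mathcal U}$ have images outside $D^{\mathcal H}$. Under either alternative in (c), at most $n$ of them are $F$-neighbors of $x$.

The concept inclusions follow. The role axioms hold because an $R$-path is an $R'$-path when $R\sqsubseteq R'$, and two consecutive $R$-paths form an $R$-path when $R$ is transitive. ∎

We apply this to a union of two models. Let $\mathcal K$ be consistent and $\mathcal M^0_S\subseteq\mathcal M\subseteq\mathcal A$. Given a model $\mathcal I$ of $(\mathcal T,\mathcal M)$, choose any model $\mathcal J$ of $\mathcal K$, and let $\mathcal H$ be their disjoint union. Each element satisfies the same concepts in $\mathcal H$ as before, so $\mathcal H\models\mathcal T$. Put
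$$\bar a=a^{\mathcal I}\ \text{ if } a\in S,\qquad \bar a=a^{\mathcal J}\ \text{ if } a\notin S.$$
Say that an assertion *crosses* $S$ if it mentions one individual in $S$ and one outside. Then:

> **(∗)** When each $a$ is read as $\bar a$, the model $\mathcal H$ satisfies every class assertion of $\mathcal A$, and every property assertion of $\mathcal A$ that does not cross $S$.

### 4.2 Correctness of the Extraction

**Proposition 4.2.** *Suppose that $\mathcal K$ has no $\leq$-role, and that no assertion $P(a,b)\in\mathcal A$ with $P$ a subrole of a $\forall$-role crosses $S$. Then $\mathcal M^0_S$ is a module for $S$.*

*Proof.* The hypotheses pass to fragments, for which $\mathcal M^0_S$ can only shrink. By Proposition 3.1 we may therefore assume that $\mathcal K$ is consistent, and start from $\mathcal I$ and $\mathcal H$ as above.

For each individual $a$, take a separate copy of $\mathcal H$ with all its edges, and let $\hat a$ be the element $\bar a$ of that copy. Add an *ABox edge* $P(\hat a,\hat b)$ for each $P(a,b)\in\mathcal A$. Let $h$ send every copy back to $\mathcal H$, and put $a^{\mathcal U}=\hat a$.

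Condition (a) holds within each copy, (b) follows from (∗), and (c) is vacuous. So $\mathcal U$ satisfies $\mathcal T$ and, by (∗), the class assertions. It satisfies the property assertions by construction, and the inequalities because the nodes $\hat a$ are distinct.

Let $a\in S$. If $A(a)$ holds in $\mathcal U$, then $a^{\mathcal I}=h(\hat a)\in A^{\mathcal I}$. If $R(a,b)$ holds in $\mathcal U$, take an $R$-path from $\hat a$ to $\hat b$.

- If the path uses no ABox edge, it stays in one copy. Then $b=a$, and $R(a,a)$ holds in $\mathcal I$.
- Otherwise, each maximal stretch of other edges starts and ends at the only named node of some copy. Deleting these stretches leaves an $R$-path of $\mathcal A$ from $a$ to $b$. It lies in $\mathcal M^{\mathcal P}_S$, so $R(a,b)$ holds in $\mathcal I$. ∎

**Remark 4.1.** We read the test of Xu et al. as their own proof does: it asks whether a restriction occurs with the relevant polarity, up to the equivalences they list. Without $\leq$-roles, it accepts $P(a,b)$ when $P$ or $P^-$ is a subrole of a $\forall$-role. Their output for $a$ thus contains $\mathcal M^0_S$, where $S$ consists of $a$ and the individuals reached from it through accepted assertions. Proposition 4.2 therefore proves their claim in this case.

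### 4.3 The Syntactic Condition

The same argument gives a corrected form of Proposition 4.4 of Xu et al. It holds for all of $\mathcal{SHIQ}$ and is not needed later.

**Proposition 4.3.** *Let $B,C$ be concepts and $D$ a concept name. Include the subconcepts of the normal forms of $B$ and $C$ in $\mathrm{sub}(\mathcal K)$. Suppose that $B$ is satisfiable with respect to $\mathcal T$, that $\mathcal K\not\models C\sqsubseteq D$, and that $\mathcal K\models(\geq n\,P.B)\sqcap C\sqsubseteq D$. Then $P$ or $P^-$ is a subrole of a $\forall$-role or of a $\leq$-role.*

*Proof.* Take a model of $\mathcal K$ with an element $x$ in $C\sqcap\neg D$, and $n$ models of $\mathcal T$ with elements $y_1,\dots,y_n$ in $B$. Let $\mathcal H$ be their disjoint union. Add the edges $P(x,y_i)$ to those of $\mathcal H$, and let $h$ be the identity. If the conclusion fails, the new edges play no part in (b) or (c), and Proposition 4.1 applies. Then $\mathcal U\models\mathcal K$, while $x$ satisfies $(\geq n\,P.B)\sqcap C\sqcap\neg D$ in $\mathcal U$, a contradiction. ∎

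The published version omits the provisos on $B$ and $C$. They are needed even for an empty TBox, as $B=\bot$ and $C=\forall P.\neg B$ each show. It also omits the case in which $P^-$ is a subrole of a $\leq$-role, which the first example below requires.

## 5. Module Extraction with Equality

### 5.1 Failure of the Published Test

For a $\leq$-role $F$, Xu et al. follow the $F$-assertions of an individual when it has more than $n(F)$ asserted $F$-neighbors. Those neighbors become *potential equivalents*, unless they are explicitly distinct. The modules of potential equivalents are then merged with those of their neighbors. Three things go wrong.

**Unnamed neighbors are not counted.** The example of Section 1 is
$$\mathcal T=\{B\sqsubseteq\exists F.D,\ \ \top\sqsubseteq\ \leq1\,F.\top\},\qquad\mathcal A=\{B(b),F(b,a)\}.$$
This ontology is consistent and entails $D(a)$. No individual has two asserted neighbors, so the output for $a$ is $\{F(b,a)\}$, which does not entail $D(a)$. Also, $\mathcal T\models\exists F^-.B\sqsubseteq D$, although $F$ is the only restricted role and is not a $\forall$-role.

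**Too few equivalents are pooled.** If potential equivalents arise from $m'$ neighbors under a bound $n'$, their Definition 5.1 pools the neighbors of only $m'-n'+1$ of them. Take the axioms $\top\sqsubseteq\ \leq1\,F.\top$ and $\top\sqsubseteq\ \leq2\,R.\top$, with the assertions
$$F(x_1,y_1),\ F(x_1,y_2),\ F(x_2,y_2),\ F(x_2,y_3),$$
$$R(y_i,z_i)\ \ (i=1,2,3),\quad z_1\not\approx z_3,\quad z_2\not\approx z_3,\quad P(a,z_1).$$
This ontology is consistent. In every model the $y_i$ coincide, so $z_1$ and $z_2$ coincide and $P(a,z_2)$ holds. But $m'-n'+1=2$, so at most two $R$-neighbors are counted, and the $z_i$ are not potential equivalents. The output for $a$ is $\{P(a,z_1)\}$.

**A fragment may omit an inequality.** Take $\top\sqsubseteq\ \leq1\,F.\top$ with $F(x,b)$, $F(x,c)$, $b\not\approx c$ and $P(a,b)$. Dropping the inequality shows that $P(a,c)$ is justifiably entailed. Since $b$ and $c$ are explicitly distinct, the output for $a$ is $\{P(a,b)\}$.

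### 5.2 A Corrected Approximation

**Definition 5.1 (Witness Count).** Let $\preceq$ be the least preorder on roles that contains $\sqsubseteq$, is preserved by inversion, and satisfies
$$Q\preceq F\ \Longrightarrow\ F\preceq Q\qquad\text{for every $\geq$-role $Q$ and $\leq$-role $F$.}$$
For a $\leq$-role $F$, let $w(F)$ be the sum of $k$ over all concepts $\geq k\,Q.D\in\mathrm{sub}(\mathcal K)$ with $Q\preceq F$.

The implication records that a bound on $F$ may force an existing $F$-neighbor to serve as a required $Q$-neighbor.

**Definition 5.2 (Potential Equivalence).** For an equivalence relation $\sim$ on $\mathbf I$ and a $\leq$-role $F$, put
$$N_F(a)=\{b\mid P(a',b)\in\mathcal A\text{ for some }a'\sim a\text{ and }P\preceq F\}.$$
Call $a$ *$F$-crowded* if
$$|N_F(a)|+w(F)>n(F).$$
Starting from the identity, repeatedly make all members of $N_F(a)$ equivalent whenever $a$ is $F$-crowded. From now on, $\sim$ is the final relation.

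An assertion $P(a,b)\in\mathcal A$ is *$F$-tight* if $P\preceq F$ and $a$ is $F$-crowded. An individual is *unstable* if it is equivalent to another individual, or occurs in an $F$-tight assertion with $w(F)>0$. Otherwise it is *stable*.

**Definition 5.3 (Closed Set).** A set $S\subseteq\mathbf I$ is *closed* if:

- **(S1)** no assertion $P(a,b)\in\mathcal A$ crosses $S$ if it is $F$-tight for some $F$, or if $P$ is a subrole of a $\forall$-role;
- **(S2)** every unstable individual occurring in $\mathcal M^{\mathcal P}_S$ belongs to $S$.

Let $\mathcal M_S$ consist of $\mathcal M^0_S$ and the assertions $b\not\approx c$ of $\mathcal A$ with $b,c\in S$ and $b\sim c$.

> 1. Compute $\preceq$, $w$ and $\sim$.
> 2. Starting from the given individuals, add individuals as (S1) and (S2) require, until the set $S$ is closed.
> 3. Return $\mathcal M_S$.
>
> *Figure 1: The corrected extraction procedure.*

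Each iteration adds a pair of roles, a pair of individuals or an individual, so the procedure takes polynomial time. If no $\geq$-role is a subrole of a $\leq$-role, then $\preceq$ is $\sqsubseteq$ and $w=0$. Crowdedness is then the published threshold, applied to a whole equivalence class.

**Proposition 5.1 (Main Result).** *For every $\mathcal{SHIQ}$ ontology and every closed set $S$, the set $\mathcal M_S$ is an ABox module for $S$.*

*Proof.* On passing to a fragment, $\mathrm{sub}(\mathcal K)$, $\sqsubseteq$, $\preceq$ and $w$ can only shrink, while $n(F)$ can only grow. So $\sim$, the tight assertions, the unstable individuals, $\mathcal M^{\mathcal P}_S$ and $\mathcal M_S$ can only shrink, and $S$ stays closed. By Proposition 3.1 we may assume that $\mathcal K$ is consistent. Let $\mathcal I$ be a model of $(\mathcal T,\mathcal M_S)$, and take $\mathcal J$, $\mathcal H$ and $\bar a$ from Section 4.1.

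**The graph.** For each individual $a$, take the *root* $\hat a=(\bar a,[a]_\sim)$, and put $h(\hat a)=\bar a$ and $a^{\mathcal U}=\hat a$. Thus
$$\hat b=\hat c\iff \bar b=\bar c\ \text{ and }\ b\sim c.\tag{1}$$
Start with the ABox edges $P(\hat a,\hat b)$ for $P(a,b)\in\mathcal A$. At any stage, and for each $\leq$-role $F$, let
$$E_F(x)=\{y\mid\text{there is an edge }P(x,y)\text{ with }P\preceq F\}.$$
Call $\hat a$ $F$-crowded if $a$ is; this depends only on $[a]_\sim$. Nodes created later count as $F$-crowded for every $F$.

Process each node $x$ once, in order of creation. For each $\geq k\,Q.D\in\mathrm{sub}(\mathcal K)$ that holds at $h(x)$, choose $k$ distinct $Q$-neighbors of $h(x)$ in $D^{\mathcal H}$. For each chosen element $e$ in turn, add a *witness edge* $Q(x,y)$, where $y$ is found as follows.

- If $x$ is $F$-crowded for some $F\succeq Q$ and $E_F(x)$ contains a node with image $e$, *reuse* such a node as $y$.
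- Otherwise, create a new child $y$ of $x$ and put $h(y)=e$.

Let $\mathcal U$ be the interpretation given by the union of all stages. Every witness edge is true.

A reuse places $Q(x,y)$ beside an existing edge $P(x,y)$ with $P\preceq F\preceq Q$, and hence also $P^-\preceq Q^-$. So it changes none of the sets $E_{F'}(z)$. Consequently:

> **(∗∗)** Once $x$ exists, $E_F(x)$ grows only by new children of $x$ created for roles $Q\preceq F$.

**$\mathcal U$ is a model of $\mathcal K$.** Condition (a) of Proposition 4.1 holds by construction, and (b) follows from (S1) and (∗). For (c), recall that a $\leq$-role $F$ is simple. The $F$-neighbors of $x$ are therefore reached by single edges $P(x,y)$ with $P\sqsubseteq F$, and they lie in $E_F(x)$.

If $x$ is not $F$-crowded, it is a root $\hat a$. By (∗∗),
$$|E_F(x)|\leq|N_F(a)|+w(F)\leq n(F).$$

If $x$ is $F$-crowded, these edges are true, since the ABox edges among them come from $F$-tight assertions, which do not cross $S$. Moreover, $h$ is initially injective on $E_F(x)$. For a root $\hat a$ this follows from (1), because all members of $N_F(a)$ are equivalent. Any other node starts with just one neighbor. By (∗∗), injectivity persists: a child with image $e$ enters $E_F(x)$ only if that set has no node with image $e$ to reuse. This proves (c).

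Hence $\mathcal U$ satisfies $\mathcal T$ and, by (∗), the class assertions. The property assertions hold by construction. Suppose that $b\not\approx c$ is in $\mathcal A$ but $\hat b=\hat c$. By (1), $b\sim c$ and $\bar b=\bar c$, so both individuals lie in $S$ or neither does. In the first case $\mathcal I$ violates $\mathcal M_S$, and in the second $\mathcal J$ violates $\mathcal A$. Thus $\mathcal U\models\mathcal K$.

**Class assertions are preserved.** If $a\in S$ and $A(a)$ holds in $\mathcal U$, then $a^{\mathcal I}=h(\hat a)\in A^{\mathcal I}$.

**Property assertions are preserved.** Call a node *inner* if its image lies in $\mathcal I$, and *outer* otherwise. Put $g(x)=h(x)$ for inner $x$, and $g(\hat c)=c^{\mathcal I}$ for stable $c\notin S$. This is well defined, since a stable individual shares its root with no other.

Let $a\in S$, and take an $R$-path $x_0,\dots,x_m$ from $\hat a$ to $\hat b$, with $T$ as in Definition 2.2. The new nodes form trees hanging from the roots, and a witness edge, being true, never joins an inner node to an outer one. Every excursion of the path into the tree of an outer root returns to that root. Delete these excursions. The first edge survives, so we still have an $R$-path, and all its outer nodes are roots.

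We show by induction along the path that $g$ maps each edge to one that holds in $\mathcal I$, and that

> every outer $x_i$ is the root of a stable individual reached from $S$ by a $T$-path of $\mathcal A$.

The node $x_0$ is inner. Consider the next edge $P(x_i,x_{i+1})$.

- Suppose it comes from $P(c,d)\in\mathcal A$. Either $c\in S$, or $i\geq1$ and $c$ is reached from $S$ by a $T$-path, in which case $T$ is transitive. Either way, $P(c,d)$ ends a $T$-path from $S$. It therefore lies in $\mathcal M^{\mathcal P}_S$ and holds in $\mathcal I$. By (S2), $d$ is in $S$ or is stable. So $g(x_i)=c^{\mathcal I}$ and $g(x_{i+1})=d^{\mathcal I}$.
- Suppose it is a witness edge. If $x_i$ were outer, both ends would be roots, so the edge would be a reuse for some $F$ with $w(F)>0$. By (∗∗), the two roots would already be joined by an $F$-tight assertion. The only individual with root $x_i$ would then be unstable, a contradiction. So both ends are inner, and the edge holds in $\mathcal I$.

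It follows that $(a^{\mathcal I},b^{\mathcal I})=(g(x_0),g(x_m))\in R^{\mathcal I}$. Every $S$-fact true in $\mathcal U$ is thus true in $\mathcal I$, and Proposition 3.1 applies. ∎

**Remark 5.1.** For consistent $\mathcal K$, the published exemption for explicitly distinct individuals can be restored. In Definition 5.2, do not require $b\sim c$ when $\mathcal A$ contains $b\not\approx c$, or both $C(b)$ and $\neg C(c)$. Keep in $\mathcal M_S$ all inequalities between members of $S$. An exempt pair has $\bar b\neq\bar c$, so $h$ is still initially injective on $E_F(x)$. No fragments need to be considered, and the rest of the proof is unchanged.

## 6. Related Work

The closest work is Xu et al. (2013). The notion of module, justifiable entailment, the set $\mathcal M^{\mathcal P}_S$, the neighbor threshold and the idea of potential equivalents all come from that paper. Xu et al. (2014) reuse its syntactic condition for $\mathcal{SHI}$; Proposition 4.3 confirms that condition under the stated provisos. We know of no other proof of the module property for this procedure in $\mathcal{SHIQ}$, and of no earlier record of the counterexamples.

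The idea of cutting assertions along which no restriction can act is older. Fokoue et al. (2006) filter property assertions for consistency checking in $\mathcal{SHIN}$. As we recall it, their treatment of at-most restrictions already allows for generated neighbors, so we claim no novelty for the idea behind $w(F)$. Guo and Heflin (2006) and Du and Shen (2007) partition ABoxes so that answers can be collected from all the parts.

Wandelt and Möller (2008, 2012) develop islands and ABox splits for $\mathcal{ALCHI}$ and $\mathcal{SHI}$. Their splitting test consults entailed subsumptions, and can cut assertions that ours keeps. For class assertions over consistent $\mathcal{SHI}$ ontologies, Proposition 4.2 is close to their result. These logics have no number restrictions.

Our tools are standard. Invariance under disjoint unions comes from modal logic (Blackburn et al., 2001). Proposition 4.1 follows the pattern of the passage from tableaux to models in Horrocks et al. (2000, Lemma 3.2), with the map $h$ taking the place of node labels and of the propagation condition for transitive roles. The trees in Section 5 are a selective form of the unraveling used by Glimm et al. (2008). The simplification comes from applying these tools to the union of two models, so that one construction handles class assertions, property assertions and equality.

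## 7. Discussion and Outlook

The proof never has to derive an equality. Equation (1) reads equalities from two existing models, and the syntactic analysis only has to say which of them may be discarded. This is why no merging procedure is needed.

The published claim cannot be proved verbatim, because it is false. We have proved it unchanged for ontologies without $\leq$-roles, and for all of $\mathcal{SHIQ}$ with the procedure of Figure 1. We have not examined the reasoner-based variant or the three optimizations of Xu et al.

The corrected modules can be larger than the published ones, and we have not measured the difference. The bound $w(F)$ counts every relevant at-least restriction, whether or not it can apply to the individual concerned. A bound that depends on the individual could give smaller modules.
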